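# A SHORT CONVERGENCE PROOF FOR THE IMPLICIT GRADIENT METHOD ON LINEARLY CONSTRAINED BILEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short, self-contained proof of the convergence theorem of Tsaknakis, Khanduri and Hong for the implicit gradient (**IG**) method, where the lower-level problem is strongly convex and has linear inequality constraints. The proof rests on (i) one monotonicity inequality for the lower-level solution, and (ii) a first-order expansion of one scalar function built at the *inexact* lower-level solution. It uses no implicit function theorem, no stability result for the active set, and no perturbation bound for an inverse matrix. The resulting error constant is explicit and does not depend on the constraints.

**Index Terms**– constrained bilevel optimization, implicit gradient, adjoint method

## 1. INTRODUCTION

In a bilevel program, an *upper-level (UL)* objective is evaluated at the minimizer of a *lower-level (LL)* problem. We study the class treated by Tsaknakis, Khanduri and Hong [1]:

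$$\min_{x\in\mathbb R^n}\ \big\{F(x):=f(x,y^*(x))\big\},\tag{1a}$$

$$y^*(x)=\arg\min_{y\in\mathbb R^m}\big\{g(x,y)\mid Ay\le b\big\},\tag{1b}$$

where $A\in\mathbb R^{k\times m}$, $b\in\mathbb R^k$, and $g$ is strongly convex in $y$.

Their method solves (1b) to accuracy $\delta$, inserts the result into a closed-form expression for $\nabla F$, and takes a gradient step. Their main result [1, Thm. 1] bounds the average of $\|\nabla F\|^2$ over $T$ steps by $O(1/T+\delta^2)$. The difficulty is to show that the computed direction is within $O(\delta)$ of the true gradient.

**Prior Works.** The argument in [1] applies the implicit function theorem to the KKT system. It then outlines bounds on the primal and dual Jacobians, on the error in each of them, and finally on the gradient error. The same Jacobian formulas underlie the later analyses of perturbed problems in [2, 3]. For equality constraints, the analysis in [4] bounds the inverse of the KKT matrix.

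The shortest route we know from existing results has three stages:

1. Show that the active set is locally constant [5], [6, Thm. 2.5], so that the active inequalities can be treated as equalities (cf. [7]).
2. Differentiate $y^*$ implicitly on the null space of those equalities [8, Lemma 2].
3. Compare the exact and inexact formulas through a perturbation bound for the inverse Hessian, as Ghadimi and Wang do without constraints [9, Lemma 2.2].

The ideas used here also have a history. Differentiating a cost through an adjoint Lagrangian, without differentiating the state, is a technique from shape optimization; see Céa [10] and Ito, Kunisch and Peichl [11]. Adjoint vectors are standard in hypergradient computation [12], including with constraints [13]. Inequality (8) below is the usual Lipschitz estimate for strongly monotone variational inequalities (cf. [14]), with the multiplier term retained. That term expresses the linear growth away from the active face that is familiar from active-set identification [15]. The closing descent argument is the standard one, which [1] also indicates.

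**Contributions.** We prove [1, Thm. 1] without any of the three stages above. The simplification comes from fixing the adjoint vector at the inexact LL solution. A single estimate then gives both the formula for $\nabla F$ and the error bound, and neither $y^*$ nor the multipliers are ever differentiated. Beyond basic calculus and convexity, we use only the descent lemma, which is stated where it is needed.

### 1.1. Motivating Observation

Suppose there are no constraints. Then $\nabla_y g$ vanishes on the graph of $y^*$, so replacing $f$ by $\Phi=f-v^T\nabla_y g$ leaves $F$ unchanged, for any fixed vector $v$. Choose $v$ so that $\nabla_y\Phi$ vanishes at the computed point $(x,\hat y)$. At that point $\nabla_x\Phi$ is exactly the **IG** direction. Moving from $\hat y$ to $y^*(x)$ changes $\nabla\Phi$ by $O(\delta)$, and this accounts for the whole error. Section 2 shows that the constraints add only a second-order term to this calculation.

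## 2. THE ALGORITHM AND ITS ANALYSIS

Norms are Euclidean or the induced operator norms. We write $\nabla^2_{xy}g$ for the $m\times n$ Jacobian of $\nabla_y g$ with respect to $x$. Assumptions 1 and 2 are those of [1].

### 2.1. Implicit Gradient

Let $\bar A(y)$ consist of the rows of $A$ whose constraints are active at $y$. If there are none, all terms involving this matrix are omitted.

**Assumption 1.**

1. *$f$ is $C^1$ and $g$ is $C^2$.*
2. *Each $g(x,\cdot)$ is strongly convex, with modulus $\mu>0$.*
3. *The set $\{y: Ay\le b\}$ is nonempty.*
4. *For each $x$, the matrix $\bar A=\bar A(y^*(x))$ has full row rank, and strict complementarity holds:*

$$\nabla_y g(x,y^*(x))=-\bar A^T\lambda,\qquad\text{with every }\lambda_i>0.\tag{2}$$

**Remark 1.** The modulus is left unnamed in [1]. Its value matters below only at the iterates. If it varies with $x$, take $\mu$ to be the smallest of its values at $x^0,\dots,x^{T-1}$.

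Fix $x$ and a point $\hat y$ with $\bar A(\hat y)=\bar A(y^*(x))=:\bar A$. Put

$$H=\nabla^2_{yy}g(x,\hat y),\quad B=\nabla^2_{xy}g(x,\hat y),\quad q=\nabla_y f(x,\hat y),\quad S=\bar AH^{-1}\bar A^T.$$

Both $H$ and $S$ are symmetric positive definite. The direction used in [1, Eqs. (2), (4), (5)] is

$$\hat\nabla F(x):=\nabla_x f(x,\hat y)+J^Tq,\qquad J:=H^{-1}\big(-B+\bar A^TS^{-1}\bar AH^{-1}B\big).\tag{3}$$

Here (3) is only the definition of what the algorithm computes. No relation to $\nabla F$ is assumed.

**Lemma 1 (Adjoint Form).** *Under Assumption 1, there are vectors $v,w$ with $\bar Av=0$ and $\|v\|\le\|q\|/\mu$ such that the $C^1$ function $\Phi:=f-v^T\nabla_y g$ satisfies*

$$\nabla_x\Phi(x,\hat y)=\hat\nabla F(x),\qquad \nabla_y\Phi(x,\hat y)=\bar A^Tw.\tag{4}$$

*Proof.* Take $w=S^{-1}\bar AH^{-1}q$ and $v=H^{-1}(q-\bar A^Tw)$. Then $J^Tq=-B^Tv$ and $q-Hv=\bar A^Tw$, which are the two identities in (4). Also $\bar Av=\bar AH^{-1}q-Sw=0$. Hence $\mu\|v\|^2\le v^THv=v^Tq\le\|v\|\|q\|$. □

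### 2.2. Convergence Analysis

For $r=0,\dots,T-1$, the **IG** method obtains a feasible point $\hat y^r$ with

$$\|\hat y^r-y^*(x^r)\|\le\delta,\qquad \bar A(\hat y^r)=\bar A(y^*(x^r)).\tag{5}$$

It evaluates (3) at $(x^r,\hat y^r)$ and sets $x^{r+1}=x^r-\beta\hat\nabla F(x^r)$.

**Assumption 2.**

1. *$\|\nabla_y f\|\le\bar L_f$ and $\|\nabla^2_{xy}g\|\le\bar L_{g_{xy}}$ everywhere.*
2. *For each $x$, the maps $\nabla f$, $\nabla_y g$, $\nabla^2_{yy}g$, $\nabla^2_{xy}g$ are Lipschitz in $y$, with constants $L_f$, $L_g$, $L_{g_{yy}}$, $L_{g_{xy}}$, respectively.*
3. *$\nabla F$ is $L$-Lipschitz.*

**Theorem 1 (Convergence of IG; [1, Thm. 1] with explicit constants).** *Under Assumptions 1 and 2, for $1/L\le\beta\le 3/(2L)$, the **IG** iterates satisfy*

$$\frac1T\sum_{r=0}^{T-1}\|\nabla F(x^r)\|^2\le\frac{c_1}{\big(\frac{3\beta}2-L\beta^2\big)T}+\frac{\big(L\beta^2-\frac\beta2\big)c_2^2\delta^2}{\frac{3\beta}2-L\beta^2}.\tag{6}$$

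*Here $c_1$ is any upper bound on $F(x^0)-F(x^T)$, such as $F(x^0)-\inf F$, and*

$$c_2=L_f\sqrt{1+\kappa^2}+\frac{\bar L_f}{\mu}\big(L_{g_{xy}}+\kappa L_{g_{yy}}\big),\qquad \kappa=\frac{\bar L_{g_{xy}}}{\mu}.\tag{7}$$

*At $\beta=3/(2L)$ the denominators vanish, and (6) is read with denominators cleared (see also Remark 2).*

*Proof.* In Steps 1 and 2, fix $x$ and $\hat y$ as in Section 2.1, with $\|\hat y-y^*(x)\|\le\delta$. For $h\in\mathbb R^n$ write

$$y=y^*(x),\qquad x'=x+h,\qquad y'=y^*(x'),\qquad u=y'-y.$$

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $h\to0$ with $x$ and $\hat y$ fixed.

**1. Displacement of the LL solution.** Feasibility of $y'$ gives $\bar Au\le0$. By (2), therefore, $\nabla_y g(x,y)^Tu=\sum_i\lambda_i|(\bar Au)_i|$. Optimality of $y'$ and feasibility of $y$ give $\nabla_y g(x',y')^Tu\le0$. Using strong convexity, then this inequality, then Assumption 2.1, we get

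$$\begin{aligned}\mu\|u\|^2+\sum_i\lambda_i|(\bar Au)_i|&\le\nabla_y g(x,y')^Tu\\&\le\big[\nabla_y g(x,y')-\nabla_y g(x',y')\big]^Tu\;\le\;\bar L_{g_{xy}}\|h\|\|u\|.\end{aligned}\tag{8}$$

Since every $\lambda_i$ is positive, it follows that

$$\|u\|\le\kappa\|h\|,\qquad \bar Au=O(\|h\|^2).\tag{9}$$

**2. Error of the direction.** Take $v,w,\Phi$ from Lemma 1. They do not depend on $h$. For small $h$, the constraints inactive at $y$ remain inactive at $y'$, by (9). The other constraints are unaffected by a move along $v$, because $\bar Av=0$. Thus $y'+tv$ is feasible for small $|t|$, and optimality of $y'$ forces $v^T\nabla_y g(x',y')=0$. Consequently $F(x')=\Phi(x',y')$ for all small $h$, including $h=0$.

Put $z=(h,u)$. Differentiability of $\Phi$, together with (4) and (9), yields

$$\begin{aligned}F(x+h)-F(x)&=\nabla\Phi(x,y)^Tz+o(\|h\|),\\ \hat\nabla F(x)^Th&=\nabla\Phi(x,\hat y)^Tz-w^T\bar Au=\nabla\Phi(x,\hat y)^Tz+o(\|h\|).\end{aligned}\tag{10}$$

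Now $\nabla\Phi^Tz=\nabla f^Tz-v^T(\nabla^2_{xy}g\,h+\nabla^2_{yy}g\,u)$. By Assumption 2.2, the values of this expression at $(x,y)$ and $(x,\hat y)$ differ by at most

$$\delta\Big[L_f\|z\|+\|v\|\big(L_{g_{xy}}\|h\|+L_{g_{yy}}\|u\|\big)\Big]\le c_2\delta\|h\|,$$

where we used $\|u\|\le\kappa\|h\|$ and $\|v\|\le\bar L_f/\mu$. Subtracting the two lines of (10) gives

$$\big|F(x+h)-F(x)-\hat\nabla F(x)^Th\big|\le c_2\delta\|h\|+o(\|h\|).\tag{11}$$

The case $\hat y=y$, $\delta=0$ shows that $F$ is differentiable at $x$, with gradient given by (3) at the exact solution. For general $\hat y$, let $h\to0$ along $\hat\nabla F(x)-\nabla F(x)$ in (11) to obtain

$$\|\hat\nabla F(x)-\nabla F(x)\|\le c_2\delta.\tag{12}$$

**3. Descent.** The descent lemma [16, Prop. A.24] states that $F(x+h)\le F(x)+\nabla F(x)^Th+\frac L2\|h\|^2$ whenever $\nabla F$ is $L$-Lipschitz. With $p=\nabla F(x^r)$ and $e=\hat\nabla F(x^r)-p$, it gives

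$$\begin{aligned}F(x^{r+1})-F(x^r)&\le-\beta p^T(p+e)+\tfrac{L\beta^2}2\|p+e\|^2\\&=-\big(\tfrac{3\beta}2-L\beta^2\big)\|p\|^2+\big(L\beta^2-\tfrac\beta2\big)\|e\|^2-\tfrac{\beta(L\beta-1)}2\|p-e\|^2.\end{aligned}\tag{13}$$

Since $L\beta\ge1$, we may drop the last term and bound $\|e\|$ by (12). Summing over $r$ gives

$$\big(\tfrac{3\beta}2-L\beta^2\big)\sum_{r=0}^{T-1}\|\nabla F(x^r)\|^2\le F(x^0)-F(x^T)+T\big(L\beta^2-\tfrac\beta2\big)c_2^2\delta^2,$$

which proves (6). □

### 2.3. By-products of the Proof

**Remark 2 (The endpoint).** At $\beta=3/(2L)$ the bound stated in [1] carries no information, but (13) still does. Its right side equals

$$\beta\big(-\tfrac14\|p\|^2+\tfrac12p^Te+\tfrac34\|e\|^2\big)\le\beta\big(-\tfrac18\|p\|^2+\tfrac54\|e\|^2\big).$$

So the left side of (6) is at most $8c_1/(\beta T)+10c_2^2\delta^2$.

**Remark 3 (The constraints).** The constant (7) involves none of $A$, $b$, $\lambda$ or $L_g$. Full row rank serves only to make $S$ invertible. Without it, replace $S^{-1}$ by the pseudoinverse in (3) and in Lemma 1. The pseudoinverse is symmetric, and $Sw=\bar AH^{-1}q$ still holds because $S$ and $\bar A$ have the same range. Theorem 1 thus extends to linearly dependent active constraints, provided (2) holds for some positive $\lambda$.

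## 3. EXAMPLES

The statement in [1] leaves $c_1$ unspecified and does not list $\mu$ among the parameters of $c_2$. The first two examples show that the dependences made explicit in Theorem 1 cannot be avoided. The third concerns (2). In all three, $n=1$ and $\beta=1/L$.

**Dependence on the decrease of $F$.** Take $f=x$, $g=y^2/2$, the constraint $y\le1$, $L=1$ and $\delta=0$. Both assumptions hold and $F'\equiv1$, so no finite $c_1$ satisfies (6) for all $T$. A constant independent of $T$ therefore requires a condition such as $\inf F>-\infty$, which is tacit in [1].

**Dependence on $\mu$.** For $0<\mu\le1$, take $f=-\cos y$, $g=\mu y^2/2-xy$, and the vacuous constraint $0\cdot y\le1$. Assumption 2 holds with

$$\bar L_f=L_f=L_g=\bar L_{g_{xy}}=1,\qquad L_{g_{yy}}=L_{g_{xy}}=0,\qquad L=\mu^{-2}.$$

Start at $x^0=\mu\delta$ and always use $\hat y^r=0$. The method never moves, while $F'(x^0)=\sin(\delta)/\mu$. Letting $T\to\infty$ and then $\delta\to0$ in (6) forces $c_2\ge1/\mu$. Formula (7) gives $\sqrt{1+\mu^{-2}}$, which is asymptotically sharp on this family as $\mu\to0$.

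**Strict complementarity.** Take $f=\sin(y_1-y_2)$ and $g=\frac12\|y-(x,-x)\|^2$, with the constraint $y\ge0$ in $\mathbb R^2$. Then $F(x)=\sin x$. Every hypothesis holds, except that both multipliers vanish at $x=0$. There $\bar A=-I$, so (3) returns $0$ although $F'(0)=1$. With $x^0=0$ and $\delta=0$, the conclusion fails. The positivity used in (9) is therefore needed even when $F$ is smooth.

## 4. CONCLUSION

The convergence theorem of [1] follows from the inequality (8), the expansion (10), and the descent lemma. The proof covers the stated step-size range under the stated assumptions, and it gives an explicit error constant that is independent of the constraints. A natural next question is whether the argument stays this short when the LL constraints are curved or depend on $x$.

## 5. REFERENCES

[1] I. Tsaknakis, P. Khanduri, and M. Hong, "An implicit gradient-type method for linearly constrained bilevel problems," in *Proc. IEEE ICASSP*, 2022.

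[2] P. Khanduri, I. Tsaknakis, Y. Zhang, J. Liu, S. Liu, J. Zhang, and M. Hong, "Linearly constrained bilevel optimization: A smoothed implicit gradient approach," in *Proc. ICML*, PMLR 202, 2023, pp. 16291–16325.

[3] P. Khanduri, I. Tsaknakis, Y. Zhang, S. Liu, and M. Hong, "A doubly stochastically perturbed algorithm for linearly constrained bilevel optimization," arXiv:2504.04545, 2025.

[4] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra, "First-order methods for linearly constrained bilevel optimization," in *Advances in Neural Information Processing Systems*, vol. 37, 2024.

[5] A. V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods," *Mathematical Programming*, vol. 10, pp. 287–311, 1976.

[6] X. Jiang, C. He, M. Hong, and S. Zhang, "On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem," arXiv:2605.14409, 2026.

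[7] Z. Zhao, K.-C. Mo, S.-H. Ho, B. Amos, and K. Wang, "A fully first-order layer for differentiable optimization," in *Proc. ICML*, 2026, arXiv:2512.02494.

[8] Q. Xiao, H. Shen, W. Yin, and T. Chen, "Alternating implicit projected SGD and its efficient variants for equality-constrained bilevel optimization," arXiv:2211.07096, 2022.

[9] S. Ghadimi and M. Wang, "Approximation methods for bilevel programming," arXiv:1802.02246, 2018, revised 2026.

[10] J. Céa, "Conception optimale ou identification de formes, calcul rapide de la dérivée directionnelle de la fonction coût," *RAIRO Modélisation Mathématique et Analyse Numérique*, vol. 20, pp. 371–402, 1986.

[11] K. Ito, K. Kunisch, and G. H. Peichl, "Variational approach to shape derivatives," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 14, pp. 517–539, 2008.

[12] R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo, "On the iteration complexity of hypergradient computation," in *Proc. ICML*, 2020.

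[13] T. Giovannelli, G. D. Kent, and L. N. Vicente, "Inexact bilevel stochastic gradient methods for constrained and unconstrained lower-level problems," ISE Technical Report 21T-025, Lehigh University, revised 2023.

[14] S. Dafermos, "Sensitivity analysis in variational inequalities," *Mathematics of Operations Research*, vol. 13, pp. 421–434, 1988.

[15] J. V. Burke and J. J. Moré, "On the identification of active constraints," *SIAM Journal on Numerical Analysis*, vol. 25, pp. 1197–1211, 1988.

[16] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.
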